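# Tower-Type Escape Times for the Multilevel Low-Rank Newton Method with Coordinate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilevel low-rank Newton method SigmaSVD of Tsipinakis, Tigas and Parpas is expected to escape saddle points faster than first-order methods. We show that in the worst case it is slower by a tower of exponentials. We analyze the method with uniform coordinate sampling, an exact truncated SVD and exact arithmetic. Our example is an explicit quartic in $n$ variables whose local minima are all global and whose saddles are all non-degenerate. Start at a random point of a cube of inverse-polynomial size around the origin, with any coarse dimension $N\le n/2$ and any truncation rank. Then, with high probability, SigmaSVD needs a tower of at least $n/2$ exponentials to come within one unit of the optimal value. Block gradient descent with a small fixed step needs polynomially many iterations from the same start. We also prove almost sure convergence to the optimal value, and a tower-type upper bound, for generic strongly convex quadratics in squared variables. On our example, when the full coarse spectrum is used, the heights of the two towers differ by one.

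## 1 Introduction

Two questions arise when a Newton method is restricted to random coordinate subspaces and applied to a non-convex problem. 1. Does it avoid saddle points? 2. If so, does it pass them faster than a first-order method? Tsipinakis et al. (2026) propose such a method, SigmaSVD, which truncates the spectrum of a coarse Hessian and takes absolute values of its eigenvalues. They conjecture that this modification improves on the escape rate of first-order methods (their Sections 3.1.1 and 3.3) and support the conjecture with experiments. Their non-convex rate assumes the Polyak–Łojasiewicz inequality, which excludes saddles. In this paper we settle both questions for a standard family of problems. The answer to the first is generically yes. The answer to the second is no in the worst case.

For first-order methods, almost sure avoidance of strict saddles is known for gradient and block coordinate descent (Lee et al., 2019), for randomized coordinate descent (Chen et al., 2025), and for a line-search variant of gradient descent (Musat & Boumal, 2025). The work closest to ours is Du et al. (2017), who show that gradient descent can nevertheless need exponential time. Zuo (2020) gives a planar example. We borrow from Du et al. the idea of a chain of saddles in which a stable direction of one saddle is the unstable direction of the next. Their objective is defined piecewise, and the delay grows by a constant factor at each saddle. Our objective is a single quartic, and the delay is exponentiated at each saddle. To our knowledge, no tower-type bound has appeared for a Newton method.

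Among second-order methods, Dauphin et al. (2014) advocate taking absolute values of eigenvalues. Paternain et al. (2019) prove that this gives geometric escape from a single saddle, at a rate independent of conditioning, and they add noise to obtain a global guarantee. SigmaSVD adds no noise, and our result shows that random coordinate sampling is no substitute for it. Fuji et al. (2025) show that a Newton method in Gaussian subspaces is in general only linearly convergent. Their bound concerns the final approach to a minimizer, whereas ours concerns the time needed to get there.

The mechanism comes from the coarse model. Near a saddle, a sample that omits the unstable coordinate sees a convex problem and takes a Newton step on it. This step cubes a small stable coordinate, while an unstable coordinate grows only by a bounded factor per iteration. A stay containing $Y$ such samples therefore creates a delay of order $3^Y$ at the next saddle. The same mechanism affects other common Hessian modifications (Theorem 3.2).

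## 2 Background and Method

### 2.1 The Coarse-grained Model and the Iteration

Fix integers $0\le p<N\le n$ and parameters $\nu,\beta\in(0,1)$ and $\alpha\in(0,1/2)$. Each iteration draws an independent, uniformly random $N$-element set $S\subseteq\{1,\dots,n\}$. Let $P$ consist of the corresponding columns of the identity, and let $R=P^T$. The coarse gradient and Hessian, whose entries we index by $S$, are
$$g=R\nabla f(x),\qquad H=R\nabla^2f(x)P .$$
Order the eigenvalues of $H$ so that $|\sigma_1|\ge\dots\ge|\sigma_N|$. SigmaSVD keeps the first $p$ moduli, replaces the others by $|\sigma_{p+1}|$, and raises all of them to at least $\nu$. In terms of a matrix function, its update is
$$x^+=x-tP\psi(H)g,\tag{1}$$
$$\psi(\lambda)=1/\max\{|\lambda|,\,|\sigma_{p+1}|,\,\nu\}.\tag{2}$$
The step $t$ is the largest of $1,\beta,\beta^2,\dots$ for which $f(x^+)\le f(x)-\alpha t\,g^T\psi(H)g$. The choice $p=N-1$ uses the full coarse spectrum.

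We assume exact arithmetic and an exact SVD. We omit the stopping test, which does not affect our lower bounds. The iterates are $x^{(k)}$, and we write
$$T(\epsilon)=\min\{k: f(x^{(k)})\le f^*+\epsilon\},\qquad \mathrm{tow}_0(y)=y,\qquad \mathrm{tow}_{h+1}(y)=2^{\mathrm{tow}_h(y)} .$$

**Definition 1.** A *spectral rule* is an iteration (1), with the same line search, in which $\psi:\mathbb R\to(0,1/\nu]$ may be chosen anew at each step, is $\nu^{-2}$-Lipschitz, and satisfies
$$\lambda\le 1/\psi(\lambda)\le 1+|\lambda|+\|H\|\quad\text{for all }\lambda .$$

SigmaSVD is a spectral rule. So are eigenvalue clipping, $1/\psi(\lambda)=\max\{\lambda,\nu\}$, and the diagonal shift $1/\psi(\lambda)=\max\{\lambda+\mu,\nu\}$ with $\mu=\max\{0,\nu-\lambda_{\min}(H)\}$.

### 2.2 The Objective Functions and Main Assumptions

We consider strongly convex quadratics in squared variables,
$$f(x)=\tfrac14z^TGz+\tfrac12c^Tz,\qquad z_j=x_j^2,\qquad G\succ0.\tag{3}$$
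Up to a constant, these are least-squares losses of diagonal linear networks. Their saddle-to-saddle dynamics under gradient flow are studied by Berthier (2023). With $r=Gz+c$ and $X=\operatorname{diag}(x)$,
$$\nabla f(x)=Xr,\qquad\nabla^2f(x)=\operatorname{diag}(r)+2XGX.\tag{4}$$

At a critical point, $z$ is determined by its support, so there are finitely many critical points. If $r\ge0$ at such a point, then $z$ minimizes the convex quadratic over $z\ge0$, and $x$ is a global minimizer. Otherwise some $j$ has $r_j<0$ and $x_j=0$. Coordinate $j$ is then a direction of negative curvature, and we call $x$ a saddle.

The following generic condition is needed only for our upper bound.

**Assumption 1.** The $c_j$ are non-zero and pairwise distinct, and $c_iG_{jj}\ne c_jG_{ij}$ whenever $i\ne j$.

Our example uses the tridiagonal matrix familiar from the lower bounds of Nesterov (2004).

**Definition 2.** For $n\ge5$, let $f_n$ be the function (3) with $G=\operatorname{tridiag}(-1,2,-1)$, $c_1=-2n^3$, and $c_j=2n-j$ for $j\ge2$.

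**Lemma 2.1.** The function $f_n$ satisfies Assumption 1. Up to signs it has $n+1$ critical points, with supports $\{1,\dots,s\}$ for $s=0,\dots,n$. Those with $s<n$ are saddles, and the last is a global minimizer. At each of them, every Hessian eigenvalue has modulus at least one. Moreover, $f_n(x)\ge f^*+n^2$ whenever $|x_n|\le1$.

## 3 Escape Times of Low-rank Multilevel Newton Methods

### 3.1 Lower Bound for SigmaSVD

For $N\le n-2$, define
$$h=\begin{cases}n-N+p-1,&p<N-1,\\ n-1,&p=N-1,\end{cases}\qquad q=\frac{(n-N)(n-N-1)}{(n-1)(n-2)} .$$
We always have $n^{-2}\le q\le1$, and $q\ge1/4$ when $N\le n/2$.

**Theorem 3.1.** There is a constant $C_0$, depending only on $\alpha$ and $\beta$, with the following property. Let $n\ge5$ and $0\le p<N\le n-2$, and let $y\ge C_0\ln(n/\nu)$ be an integer. If SigmaSVD is applied to $f_n$ from any point with $\|x^{(0)}\|_\infty\le e^{-5y/q}$, then
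$$\Pr\big[\,T(1)\ge\mathrm{tow}_h(y)\,\big]\ge1-2e^{-y/4}.$$

The proof is in Appendix B. Each additional eigenvalue that the method retains adds a level to the bound. By Lemma 2.1, the delay is not caused by flat saddles: at every critical point, all eigenvalues exceed the threshold $\nu$ in modulus.

#### 3.1.1 Extension to Other Hessian Modifications

Replacing the absolute value by clipping or shifting does not help.

**Theorem 3.2.** Consider any spectral rule for which $\psi(H)=H^{-1}$ whenever $H\succeq I$. Let $n$, $N$ and $y$ be as in Theorem 3.1. If the rule is applied to $f_n$ from any point with $\|x^{(0)}\|_\infty\le(\nu/n)^{2C_0y/q}$, then $T(1)\ge\mathrm{tow}_{n-N-1}(y)$ with probability at least $1-2e^{-y/4}$.

### 3.2 Comparison with First-order Methods

Let $\Omega$ be a sublevel set of $f$ that contains the initial point. Let $B\ge\max\{10,n,\|G\|\}$ be a bound on

- $\|x\|$, $\|r\|$, $\|\nabla f\|$ and $f-f^*$ on $\Omega$, and
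- $\|\nabla^2f\|$ and $\|\nabla^3f\|$ at all points within distance $\nu^{-1}\max_\Omega\|\nabla f\|$ of $\Omega$.

For $f_n$ we take $\Omega=\{f_n\le2n^2\}$, which contains $[-1,1]^n$. Since $\lambda_{\min}(G)\ge4/(n+1)^2$, we may then take $B$ polynomial in $n/\nu$.

**Proposition 3.3.** Let $f$ be any function (3), let $\epsilon\in(0,1]$, and suppose $\xi=\min\{1,\min_j|x_j^{(0)}|\}$ is positive. For any $1\le N\le n$, the iteration $x^+=x-\eta Pg$ with $\eta=\epsilon/B^4$ satisfies
$$\mathbb E f(x^{(k)})-f^*\le\epsilon\qquad\text{for all }k\ge\frac{3nB^6}{N\epsilon^2}\ln\frac B\xi .$$

This is a version of the known relative-entropy analysis of gradient descent in squared variables (see Amid & Warmuth, 2020). We prove it in Appendix C for completeness. It gives the following separation.

**Corollary 3.4.** Fix $\alpha,\beta,\nu$. For each $n\ge5$ there is a radius $\delta\in[n^{-O(1)},1]$ such that the following holds on $f_n$ for all $0\le p<N\le n/2$, when $x^{(0)}$ is uniform on $[-\delta,\delta]^n$. Each statement has probability at least $1-1/n$.

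1. SigmaSVD has $T(1)\ge\mathrm{tow}_{\lceil n/2\rceil}(2)$.
2. Block gradient descent with the same samples and a suitable fixed step has $T(1)\le n^{O(1)}$.

**Remark 3.1.** The small initial radius is a choice of units. Replacing $f_n(x)$ by $a^{-2}f_n(ax)$ preserves the form (3) and rescales the iterates of both methods by $1/a$. With $a=\delta/n$, the separation therefore holds from a standard Gaussian start, with probability tending to one.

### 3.3 Almost Sure Convergence and an Upper Bound

The method does eventually pass every saddle, and each critical value costs at most one exponential.

**Theorem 3.5.** Let $f$ be a function (3) that satisfies Assumption 1 and has at most $s$ critical values above $f^*$. Let $0\le p<N\le n$. Suppose $x^{(0)}$ is independent of the samples and has a bounded density with bounded support. Then for every $\epsilon>0$ there is a constant $C$ such that SigmaSVD satisfies
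$$\Pr\big[\,T(\epsilon)>\mathrm{tow}_s(Cy)\,\big]\le e^{-y}\qquad\text{for all }y\ge1.\tag{5}$$
In particular, $f(x^{(k)})\to f^*$ almost surely.

The constant depends on $f$, $\epsilon$, the initial density and the parameters of the method. We do not estimate it. The proof is in Appendix D.

**Corollary 3.6.** Apply SigmaSVD to $f_n$ with $N\le n-2$ and $x^{(0)}$ uniform on $[-1,1]^n$. The smallest height $s$ for which (5) holds, with $\epsilon=1$ and some $C$, lies between $h$ and $n$. For $p=N-1$ it is $n-1$ or $n$.

*Proof.* Height $n$ suffices by Lemma 2.1 and Theorem 3.5. For large integers $y$, Theorem 3.1 gives
$$\Pr[T(1)\ge\mathrm{tow}_{h-1}(2^y)]\ge\tfrac12e^{-5ny/q}.$$
An estimate (5) of height $h-1$ would bound this probability by $e^{-(2^y-1)/C}$, which is smaller for large $y$. ∎

## 4 Conclusion

On generic problems of the form (3), randomly initialized SigmaSVD converges to the optimal value almost surely. This cannot be improved to a worst-case iteration bound with any fixed number of exponentials, although a first-order method solves our example in polynomial time. The conjectured advantage in escaping saddles therefore requires further assumptions or a change to the method. Our results do not address typical instances, the mini-batch variant with momentum, Gaussian subspaces, or methods with added noise or explicit negative-curvature steps. A function (3) has at most $2^n$ critical values, and we leave open whether the tower can have height exponential in $n$.

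## References

- E. Amid and M. K. Warmuth. Winnowing with gradient descent. *COLT*, 2020.
- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 24, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.
- Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.
- Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. *NeurIPS*, 2014.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- T. Fuji, P.-L. Poirion and A. Takeda. Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization. *Open J. Math. Optim.*, 6, 2025.
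- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.
- A.-A. Musat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Paternain, A. Mokhtari and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.*, 29, 2019.
- N. Tsipinakis, P. Tigas and P. Parpas. A multilevel low-rank Newton method with super-linear convergence rate and its application to non-convex problems. *TMLR*, 2026. arXiv:2305.08742.
- S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513, 2020.

## A Background

We use the Chernoff bound in the following form: a binomial variable with mean at least $2m$ is smaller than $m$ with probability at most $e^{-m/4}$.

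The next lemma is used in both the lower and the upper bound. Its second part says that a spectral rule acts multiplicatively on each coordinate.

**Lemma A.1.** Let $f$ have the form (3), with $\Omega$ and $B$ as in Section 3.2. Put $K=C(B/\nu)^2$, where $C\ge3$ is sufficiently large in terms of $\alpha$ and $\beta$. Every step of a spectral rule from $x\in\Omega$ has the following properties.

(a) We have $t\ge1/K$, $\|x^+-x\|\le K\|g\|$ and $f(x)-f(x^+)\ge\|g\|^2/K$. If $\|g\|\le1/K$, then $t=1$.

(b) For $j\in S$ we have $\psi(r_j)\ge1/K$ and
$$x_j^+=x_j\big(1-t(\psi(r_j)r_j+w_j)\big),\qquad|w_j|\le K\|g\|\max_{i\in S,\ G_{ij}\ne0}|x_i| .$$

(c) For all $j$, $|x_j^+|\le K^4|x_j|$.

Moreover, at most $K^4$ iterations of any run have $t<1$.

*Proof.* (a) Put $Q=\psi(H)^{-1}$, $u=-Q^{-1}g$ and $\Lambda=u^TQu=-g^Tu$. Definition 1 gives $\nu I\preceq Q\preceq3BI$ and $H\preceq Q$. Hence $\|u\|\le\|g\|/\nu$, $\Lambda\ge\nu\|u\|^2$ and $\Lambda\ge\|g\|^2/(3B)$. For $t\le1$,
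$$f(x+tPu)\le f(x)-t\Lambda+\tfrac{B}{2\nu}t^2\Lambda .$$
So every $t\le\nu/B$ passes the line search, and the accepted step is at least $\beta\nu/B$. This proves the first three claims. Next, $H\preceq Q$ gives
$$f(x+Pu)\le f(x)-\tfrac12\Lambda+\tfrac B6\|u\|^3 .$$
The unit step is therefore accepted when $B\|u\|\le(3-6\alpha)\nu$. This holds if $\|g\|\le1/K$.

(b) Definition 1 gives $\psi(r_j)\ge1/(3B)$. Let $(\sigma_l,v_l)$ be orthonormal eigenpairs of $H$, and put $a=(G_{ji}x_i)_{i\in S}$. By (4),
$$(\sigma_l-r_j)(v_l)_j=2x_j\,a^Tv_l .$$
Write $\psi(\sigma_l)=\psi(r_j)+d_l(\sigma_l-r_j)$ with $|d_l|\le\nu^{-2}$. Since $g_j=x_jr_j$,
$$(\psi(H)g)_j=\sum_l\psi(\sigma_l)(v_l)_j\,v_l^Tg=x_j\Big(\psi(r_j)r_j+2\sum_ld_l\,(a^Tv_l)(v_l^Tg)\Big).$$
The last term in the bracket is $w_j$. By Cauchy–Schwarz, $|w_j|\le2\nu^{-2}\|a\|\|g\|$, which gives the claim.

(c) By (b), the multiplier has modulus at most $1+K+K^3\le K^4$.

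Finally, by (a), a step with $t<1$ lowers $f$ by more than $K^{-3}$, while the total decrease is at most $K$. ∎

## B Proofs of Theorems 3.1 and 3.2

**Proof of Lemma 2.1.** The $c_j$ are distinct and non-zero. The rest of Assumption 1 says that $2c_i\ne-c_j$ for adjacent indices. This holds for $i,j\ge2$ by signs, and for $\{i,j\}=\{1,2\}$ because $|c_1|>2c_2$.

Let $I$ be a maximal run of consecutive indices in the support of a critical point. Then $G_{II}z_I=-c_I$, so $c_I^Tz_I<0$, which forces $1\in I$. The support is therefore of the form $\{1,\dots,s\}$.

Conversely, let $I=\{1,\dots,s\}$ with $s\ge1$. Then
$$(G_{II}^{-1})_{ij}=\frac{\min\{i,j\}\,(s+1-\max\{i,j\})}{s+1}\le\frac{j(s+1-i)}{s+1},$$
with equality for $j=1$. Since $jc_j\le n^2$ for $j\ge2$, the solution of $G_{II}z_I=-c_I$ satisfies
$$z_i\ge\frac{s+1-i}{s+1}(2n^3-n^3)\ge\frac{n^3}{n+1}\ge4n .$$
So each such support occurs, and the origin gives $s=0$.

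The Hessian at this point is block diagonal. Its block on $I$ has eigenvalues at least $2\cdot\frac{n^3}{n+1}\cdot\frac4{(n+1)^2}\ge1$. If $s<n$, the other diagonal entries are $r_{s+1}\le-2n$ and $c_{s+2},\dots,c_n\ge n$.

For $s=n$ we obtain the minimizer $z^*$, with $r=0$. Since $v^TGv\ge v_n^2$ for all $v$, any $x$ with $|x_n|\le1$ satisfies
$$f_n(x)-f^*=\tfrac14(z-z^*)^TG(z-z^*)\ge\tfrac14(4n-1)^2\ge n^2.\qquad∎$$

For the rest of this appendix, $f=f_n$ and $\theta=K^{-4}$. Since $K$ is polynomial in $n/\nu$, we can choose $C_0$ so that $C_0\ln(n/\nu)\ge13\ln K$.

For $1\le j\le n-1$, let
$$E_j=\big(\{i:p<i<j\}\cup\{j,j+2\}\big)\cap\{1,\dots,n\}.$$
Call a sample $S$ *$j$-isolating* if $j+1\in S$ and $S\cap E_j=\emptyset$.

For $j\le h$ we have $|E_j|\le n-N$. Indeed, $|E_j|\le\max\{2,j+1-p\}$ covers $j\le n-N+p-1$. In the remaining case $p=N-1$ and $j=n-1$, and then $E_j=\{N,\dots,n-1\}$. So for $j\le h$ a sample is $j$-isolating with probability
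$$\pi_j=\frac Nn\prod_{i=0}^{|E_j|-1}\frac{n-N-i}{n-1-i}\ge n^{-(j+2)},\qquad\text{and}\qquad\pi_1=\frac{qN}n.\tag{6}$$

**Lemma B.1.** Let $x\in\Omega$ satisfy $|x_i|\le\theta$ for all $i\ge j$.

(a) Every spectral rule gives $|x_i^+|\le|x_i|$ for all $i>j$.

(b) If $S$ is $j$-isolating and $t=1$, then SigmaSVD gives $|x_{j+1}^+|\le|x_{j+1}|^3$.

*Proof.* (a) Unsampled coordinates do not move. For a sampled $i>j$ we have $r_i\ge c_i-2\theta^2\ge4$, so $\psi(r_i)r_i\in[1/K,1]$. Since $G$ is tridiagonal, Lemma A.1(b) gives $|w_i|\le K^2\theta\le1/K$. The multiplier of $x_i$ therefore lies in $[-1,1]$.

(b) As $j,j+2\notin S$, the matrix $H$ has three diagonal blocks, of which the first and third may be empty.

- The first involves indices below $j$ and has size at most $p$.
- The second is the scalar $\mu=r_{j+1}+4x_{j+1}^2\ge c_{j+1}-2\theta^2\ge4$.
- The third involves indices $i\ge j+3$. By Gershgorin's theorem, each of its eigenvalues is within $10\theta^2$ of some $c_i\in[n,c_{j+1}-2]$, and so lies in $(1,\mu)$.

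At most $p$ eigenvalues thus exceed $\mu$ in modulus. Hence $|\sigma_{p+1}|\le\mu$, and (2) gives $\psi(\mu)=1/\mu$. It follows that
$$x_{j+1}^+=x_{j+1}(1-r_{j+1}/\mu)=4x_{j+1}^3/\mu.\qquad∎$$

**Proof of Theorem 3.1.** Put $L=\lceil4y/q\rceil$. Since $y\ge13\ln K\ge29$ and $q\le1$, we have $4\ln K+L\ln3\le5y/q$. Therefore
$$\|x^{(0)}\|_\infty\le3^{-L}\theta.\tag{7}$$

Let $\tau_j$ be the first $k$ with $|x_j^{(k)}|>\theta$. By Lemma B.1(a) and induction on $k$, we have $|x_i^{(k)}|\le\theta$ for all $i\ge j$ whenever $k<\tau_j$. Together with Lemma 2.1, this gives
$$\tau_1\le\dots\le\tau_n\le T(1).$$

Let $Y_j$ count the iterations $k<\tau_j$ that have a $j$-isolating sample and a unit step. Up to time $\tau_j$, the quantity $|x_{j+1}|$ never increases, and each counted iteration at least cubes it. If $Y_j\ge m$ for an integer $m$ and $\tau_j$ is finite, then $|x_{j+1}^{(\tau_j)}|\le\theta^{3^m}$. By Lemma A.1(c), it then grows by a factor of at most $1/\theta$ per iteration. Thus
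$$Y_j\ge m\quad\Longrightarrow\quad\tau_{j+1}\ge3^m.\tag{8}$$
This also holds if $\tau_j=\infty$.

Put $y_j=\mathrm{tow}_{j-1}(y)$, and note that $y_j\ge2^{j-1}y$. We define events $\mathcal A_1,\dots,\mathcal A_h$, depending only on the samples, which together imply $Y_j\ge y_j$ for all $j\le h$.

*The first saddle.* Mark an iteration if its sample contains index 1 or is 1-isolating. These cases are disjoint and have probabilities $N/n$ and $qN/n$. Let $\mathcal A_1$ be the event that at least $y$ of the first $L$ marked samples are 1-isolating. Their number is binomial with mean $Lq/(1+q)\ge2y$, so $\mathcal A_1$ fails with probability at most $e^{-y/4}$.

For $k<\tau_1$ we have $\|g\|\le K\theta\le1/K$, so $t=1$. If index 1 is sampled at such an iteration, then $|w_1|\le1$, and (2) gives $|\psi(r_1)r_1|\le1$. So $|x_1|$ grows by a factor of at most 3. By (7), the first $L$ marked iterations all precede $\tau_1$. Thus $Y_1\ge y$ on $\mathcal A_1$.

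*The later saddles.* For $2\le j\le h$, let $\mathcal A_j$ be the event that at least $2y_j$ of the first $3^{y_{j-1}}$ samples are $j$-isolating. Since $(3/2)^y\ge K^5\ge n^5$,
$$(3/2)^{y_{j-1}}\ge n^{5\cdot2^{j-2}}\ge4n^{j+2}.$$
By (6), the expected number of such samples is at least $4\cdot2^{y_{j-1}}=4y_j$. So $\mathcal A_j$ fails with probability at most $e^{-y_j/2}$.

Suppose that $\mathcal A_j$ holds and $Y_{j-1}\ge y_{j-1}$. By (8), all these samples occur before $\tau_j$. At most $K^4\le2^y\le y_j$ of them have $t<1$. Hence $Y_j\ge y_j$.

All the events hold with probability at least
$$1-e^{-y/4}-\sum_{j\ge2}e^{-y_j/2}\ge1-2e^{-y/4}.$$
In that case (8) gives $T(1)\ge\tau_{h+1}\ge3^{y_h}\ge\mathrm{tow}_h(y)$. ∎

**Proof of Theorem 3.2.** Repeat the proof with $p=0$ in the definition of $E_j$ and with $n-N-1$ in place of $h$. Formula (2) was used in only two places.

In Lemma B.1(b) the first block is now empty. So $H\succeq I$, and $\psi(\mu)=1/\mu$ by hypothesis.

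At the first saddle, replace the growth factor 3 by the factor $1/\theta$ from Lemma A.1(c). Condition (7) becomes $\|x^{(0)}\|_\infty\le\theta^{L+1}$. It holds because $\theta^{L+1}\ge K^{-20y/q}\ge(\nu/n)^{2C_0y/q}$. ∎

## C Proofs of Results of Section 3.2

**Proof of Proposition 3.3.** Since $\eta\le1/B$, the values $f(x^{(k)})$ do not increase, and the iterates stay in $\Omega$. Let $z^*$ correspond to a minimizer, and put
$$W(x)=\sum_j\big(z_j-z_j^*+z_j^*\ln(z_j^*/z_j)\big)\ge0,$$
with $0\ln0=0$. Then $W(x^{(0)})\le3B^2\ln(B/\xi)$.

For $j\in S$ we have $z_j^+=z_j(1-\eta r_j)^2$ and $|\eta r_j|\le1/2$. Since $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$, the $j$-th term of $W$ increases by at most
$$-2\eta r_j(z_j-z_j^*)+\eta^2r_j^2(z_j+2z_j^*).$$
Convexity in $z$ gives $r^T(z-z^*)\ge2(f(x)-f^*)$. Averaging over $S$,
$$\mathbb E\,W(x^+)-W(x)\le\tfrac Nn\big(-4\eta(f(x)-f^*)+3\eta^2B^4\big).$$
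Summing over $k$ iterations and using the monotonicity of $f(x^{(k)})$ gives
$$\mathbb Ef(x^{(k)})-f^*\le\frac{3\epsilon}4+\frac{nW(x^{(0)})}{4N\eta k}.$$
For the stated $k$, the last term is at most $\epsilon/4$. ∎

**Proof of Corollary 3.4.** Take $y=\lceil C_0\ln(n/\nu)\rceil$ and $\delta=e^{-20y}$. We have $q\ge1/4$, $h\ge\lceil n/2\rceil-1$, $y\ge4$ and $2e^{-y/4}\le1/n$. So Theorem 3.1 gives the first statement.

With probability at least $1-1/(2n)$, every initial coordinate has modulus at least $\delta/(2n^2)$. Proposition 3.3 with $\epsilon=1/(2n)$ and Markov's inequality then give the second statement. ∎

## D Proof of Theorem 3.5

Let $\Omega$ contain the support of the initial density, and let $\Phi_S:\Omega\to\Omega$ be the SigmaSVD step with sample $S$. The letter $C$ denotes constants independent of $k$ and $y$.

We first show that coordinates are unlikely to shrink faster than doubly exponentially. The map $\Phi_S$ need not be continuous or locally invertible. Musat & Boumal (2025) handle a similar difficulty by showing that preimages of null sets are null. We need a quantitative form of that property.

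**Lemma D.1.** Under Assumption 1, $\Phi_S$ is semi-algebraic. It is analytic with $\det D\Phi_S\ne0$ on an open semi-algebraic set $\Omega'$ of full measure in $\Omega$.

*Proof.* The direction is semi-algebraic in $x$, and $t$ takes finitely many values by Lemma A.1(a). So $\Phi_S$ is semi-algebraic.

Extend the polynomial maps $g$ and $H$ to $\mathbb C^n$. Let $\mathcal D$ be the set where $H$ has simple non-zero eigenvalues. It contains the origin, because $H(0)=\operatorname{diag}(c_j)_{j\in S}$. As the complement of the zero set of a non-zero polynomial, $\mathcal D$ is path connected, and it contains almost every real point.

Locally on $\mathcal D$, the eigenvalues $\lambda_j$ and spectral projectors $\Pi_j$, $j\in S$, are holomorphic. Call a germ a *branch* if it has the form
$$\Psi(x)=x-tP\sum_{j\in S}\frac{\Pi_j(x)g(x)}{m_j(x)},$$
where $t>0$ is constant and each $m_j$ is either $\nu$ or one of the functions $\pm\lambda_i$.

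Partition $\Omega\cap\mathcal D$ according to the accepted step, the signs of the eigenvalues, and the comparisons among their moduli and $\nu$. This gives finitely many semi-algebraic pieces, whose interiors cover almost all of $\Omega$. On each interior, $\Phi_S$ is locally a branch. It therefore suffices to show that no branch has identically zero Jacobian determinant. Analytic continuation along paths in $\mathcal D$ takes branches to branches and preserves identical vanishing. So we need only consider branches at the origin.

There, label the eigenvalues so that $\lambda_j(0)=c_j$. By (4), changing the sign of a coordinate conjugates $H$ by the corresponding sign matrix and multiplies $g$ by it. Thus $\Psi$ commutes with sign changes, and $\Psi_j$ vanishes when $x_j=0$.

We claim that $\Psi_j$ is not identically zero on the $j$-th axis. This is clear for $j\notin S$. For $j\in S$, the matrix $H$ is diagonal on that axis, and
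$$\Psi_j=x_j\Big(1-t\,\frac{c_j+G_{jj}x_j^2}{m_j}\Big).$$
Here $m_j$ is $\nu$, or $\pm(c_j+3G_{jj}x_j^2)$, or $\pm(c_i+G_{ij}x_j^2)$ for some $i\ne j$. By Assumption 1 and $G_{jj}>0$, none of these is proportional to the numerator. This proves the claim.

Let $\Delta_m$ be the Jacobian determinant of $(\Psi_1,\dots,\Psi_m)$ restricted to $x_{m+1}=\dots=x_n=0$, with $\Delta_0=1$. On this subspace, put $x'=(x_1,\dots,x_{m-1})$. By the two preceding paragraphs, $\Psi_m=x_m^au(x',x_m)$ for some integer $a\ge1$ and some holomorphic $u$ with $u(x',0)\not\equiv0$. The last row of the Jacobian is
$$x_m^{a-1}\big(x_m\nabla_{x'}u,\ au+x_m\partial_mu\big).$$
Consequently
$$\big(x_m^{1-a}\Delta_m\big)\big|_{x_m=0}=a\,u(x',0)\,\Delta_{m-1}(x').$$
By induction, $\Delta_n\not\equiv0$. ∎

**Lemma D.2.** For every $y\ge1$, with probability at least $1-Ce^{-y}$,
$$|x_j^{(k)}|\ge\exp\big(-2^{C(k+y)}\big)\qquad\text{for all }j\text{ and }k.$$

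*Proof.* We use three standard facts. The first two are in Bochnak et al. (1998), and the third follows from Carbery & Wright (2001).

1. The graph of a real semi-algebraic function lies in the zero set of a non-zero polynomial.
2. The discrete fibres of a semi-algebraic map have uniformly bounded cardinality.
3. If $a$ is a non-zero polynomial of degree at most $d$, where $d\ge1$, then $\{|a|\le\xi\}$ meets a fixed bounded set in volume at most $C\xi^{1/d}$.

Let $\Delta=\det D\Phi_S$ on $\Omega'$. By the first fact, $\sum_ia_i(x)\Delta(x)^i=0$ for polynomials $a_i$ that are not all zero. Since $\Delta\ne0$ on $\Omega'$, we may divide by a power of $\Delta$ and assume $a_0\not\equiv0$. Then $|a_0|\le C|\Delta|$ wherever $|\Delta|\le1$. By the third fact, $\operatorname{vol}\{|\Delta|\le\xi\}\le C\xi^{1/d}$ for $\xi\le1$.

The fibres of $\Phi_S|_{\Omega'}$ are discrete. So the second fact and the area formula give, for every Borel set $A$,
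$$\operatorname{vol}(\Phi_S^{-1}A)\le C\xi^{1/d}+C\operatorname{vol}(A)/\xi .$$
Choose $\xi=\min\{1,\operatorname{vol}(A)^{1/2}\}$, or let $\xi\to0$ if $A$ is null. Since there are finitely many samples, we obtain constants $C_1\ge1$ and $\vartheta\in(0,1/2]$ with
$$\operatorname{vol}(\Phi_S^{-1}A)\le C_1\operatorname{vol}(A)^\vartheta\qquad\text{for all }S\text{ and }A.$$

The preimage of $A$ under any $k$ steps therefore has volume at most $C_1^2\operatorname{vol}(A)^{\vartheta^k}$. Take $A=\{x\in\Omega:\min_j|x_j|\le\xi\}$, which has volume at most $C\xi$, and condition on the samples. This gives
$$\Pr\big[\min_j|x_j^{(k)}|\le\xi\big]\le C\xi^{\vartheta^k}.$$
Set $\xi=\exp(-(k+y)\vartheta^{-k})$ and sum over $k$. ∎

The next lemma shows that the method cannot leave a saddle without falling below its level.

**Lemma D.3.** Let $\bar x$ be a saddle with value $\bar f$, and let $J=\{j:r_j(\bar x)<0\}$. There is $\kappa>0$ such that, for every sufficiently small $\omega>0$, some open neighbourhood $V\subseteq\{|f-\bar f|<\omega\}$ of $\bar x$ has the following property. After an iterate enters $V$, and for as long as $f\ge\bar f-\omega$, each sample containing an index $j\in J$ multiplies $|x_j|$ by at least $1+\kappa$.

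*Proof.* Write $\|v\|_G^2=v^TGv$, and let $\bar z,\bar r$ correspond to $\bar x$. Both $r$ and $\|\nabla f\|$ are continuous functions of $z$. So we can choose $\gamma,\rho>0$ such that, on $U=\{x:\|z-\bar z\|_G<\rho\}$,
$$r_j\le-\gamma\quad(j\in J),\qquad\|\nabla f\|\le\gamma/(2K^3).$$
For $x\in U\cap\Omega$ and $j\in J\cap S$, Lemma A.1 gives $\psi(r_j)r_j\le-\gamma/K$, $|w_j|\le\gamma/(2K)$ and $t\ge1/K$. The claimed growth therefore holds in $U\cap\Omega$, with $\kappa=\gamma/(2K^2)$.

Let
$$V=\{x\in U:\ |f(x)-\bar f|<\omega,\ z_j<\omega\text{ for all }j\in J\},\qquad C_2=2K(K+1/\gamma)^2 .$$
We show by induction that, after entry into $V$, every iterate with $f\ge\bar f-\omega$ lies in $U$ and has $z_j\le C_2\omega$ for all $j\in J$.

Suppose this holds at $x$, and that $f(x^+)\ge\bar f-\omega$. The step lowers $f$ by at most $2\omega$, so $\|g\|^2\le2K\omega$. For $j\in J\cap S$ we have $|x_j|\le\|g\|/\gamma$, and hence $|x_j^+|\le(K+1/\gamma)\|g\|$. The other coordinates in $J$ do not move. Thus $z_j^+\le C_2\omega$ for all $j\in J$.

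Now expand the quadratic (3) at $\bar z$ and use $\bar r^T\bar z=0$. Since $\bar r_j\ge0$ outside $J$,
$$\tfrac14\|z^+-\bar z\|_G^2=f(x^+)-\bar f-\tfrac12\bar r^Tz^+\le\omega+\tfrac12C_2\omega\|\bar r\|_1 .$$
For small $\omega$, this places $x^+$ in $U$. ∎

**Proof of Theorem 3.5.** Apply Lemma D.3 with a common $\omega$ to the finitely many saddles. Give each global minimizer an open neighbourhood contained in $\{f<f^*+\epsilon\}$.

A *visit* begins when no visit is in progress and an iterate lies in the neighbourhood of a saddle, say with value $\bar f$. It ends at the first iterate with $f<\bar f-\omega$. Since $f$ never increases, there is at most one visit per critical value, and so at most $s$ visits.

*Iterations outside the neighbourhoods.* On the rest of $\Omega$, compactness bounds $\|\nabla f\|_\infty$ away from zero. With conditional probability at least $1/n$, the sample contains a largest entry of the gradient. In that case $f$ falls by a fixed amount, by Lemma A.1(a), and this can happen only a bounded number of times. So, except with probability $Ce^{-y}$, at most $Cy$ iterates lie outside all the neighbourhoods.

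*Length of a visit.* Suppose a visit begins at time $k$, and fix $j\in J$. On the event of Lemma D.2, Lemma D.3 and the bound $|x_j|\le K$ show that the visit has ended once $j$ has been sampled $m=\lceil2^{C(k+y)}\rceil$ times. We may take $C$ large enough that $m\ge4y$. Since $k$ is a stopping time, the next $2nm$ samples contain $j$ at least $m$ times, except with probability $e^{-y}$.

*Total time.* Let $k_i$ be the minimum of $T(\epsilon)$ and the starting time of visit $i+1$, so that $k_s=T(\epsilon)$. Before time $T(\epsilon)$, every iterate belongs to a visit or lies outside all the neighbourhoods. Hence there is a constant $C_3\ge4$ such that, except with probability $Ce^{-y}$,
$$k_0\le C_3y,\qquad k_{i+1}\le2^{C_3(k_i+y)}\quad(0\le i<s).$$
Put $b_i=2C_3(k_i+y)$. Since $2^{b_i/2}\ge\max\{y,4C_3\}$, we get
$$b_{i+1}\le4C_3\,2^{b_i/2}\le2^{b_i}.$$
Therefore $T(\epsilon)\le b_s\le\mathrm{tow}_s(2C_3(C_3+1)y)$. Replacing $y$ by $y$ plus a constant reduces the failure probability to $e^{-y}$ and proves (5).

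In particular, $T(\epsilon)$ is almost surely finite for every rational $\epsilon>0$. Since $f(x^{(k)})$ is non-increasing, it converges to $f^*$ almost surely. ∎
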